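# Hubs and the minimum discrepancy principle for $k$-NN regression in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum discrepancy principle chooses $k$ in $k$-NN regression by comparing the training error $R_k$ with $2R_2$. Its published guarantee has a remainder of order $\sqrt{\log n/n}$, with constants free of the dimension $d$. We ask whether the rule really ignores the dimension, and answer for Gaussian covariates. In the isotropic case, the remainder is $O(n^{-1/2})$ if and only if $dn^{-4/d}$ is bounded, so the rule deteriorates at $d\approx4\log n/\log\log n$. The deterioration has a limit: for every dimension and covariance matrix, the remainder is at most $n^{-1/4}$ up to logarithms, and this exponent is attained. The cause is hubs, points that are neighbors of many others. Our main tool is a dimension-free bound, with optimal exponents, on all moments of the in-degrees of a Gaussian nearest neighbor graph. In particular, the largest hub has expected size at most $n^{\sqrt3-1}$ up to logarithms.

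## 1 Introduction

Since Stone (1977), the analysis of nearest neighbor methods has relied on one geometric fact: a point of $\mathbb R^d$ is among the $k$ nearest neighbors of at most $\gamma_dk$ other points (Györfi et al., 2002, Chapter 6). The constant $\gamma_d$ is exponential in $d$. The bound is therefore empty once $d$ is a large multiple of $\log n$.

Averyanov and Celisse (2020) proposed to select the largest $k$ whose training error $R_k$ is at most $2R_2$, an estimate of the noise level. Their Theorem 1 holds for every design, and its constants do not involve $d$. This comes from Lemma 4 of their supplement, which bounds the spectral norm of the residual matrix by $2$. That lemma is incorrect: its proof locates the eigenvalues of a non-normal matrix, and these do not control the singular values. In fixed dimension, Stone's bound is a substitute. It is natural to ask what happens when the dimension grows, and whether any dimension-free guarantee survives for ordinary data.

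**Contribution.** We prove three results for Gaussian covariates.

1. Stone's constant can be replaced, in $L^p$, by $(n/k)^{(p-1)/(p+2)}$ up to logarithms, whatever the dimension and the covariance (Theorem 1).
2. For isotropic covariates, hubs appear exactly when $dn^{-4/d}\to\infty$. The exponents of Theorem 1 are attained at $k=2$ as soon as $d/\log n\to\infty$ (Theorem 2).
3. The best remainder for the discrepancy rule passes from $O(n^{-1/2})$ to $n^{-1/4+o(1)}$ across this range, and no Gaussian design is worse (Theorem 3).

**Outline of the paper.** Section 2 gives the model. Section 3 introduces the rule and the hub index, and discusses earlier work. Section 4 states the results, and Section 5 lists open points. Complete proofs are in the supplementary material.

## 2 Model, assumption on the design, and notation

We observe
$$y_i=f^*(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $n\ge4$, $f^*$ is measurable, and the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the covariates. In vector form, $Y=F^*+\varepsilon$.

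**Assumption 1 (Gaussian design).** The $x_i$ are i.i.d. with law $\mu=\mathcal N(0,\Sigma)$ on $\mathbb R^d$, where $\Sigma$ is positive definite.

Any Gaussian law other than a point mass reduces to this case by translation and restriction to its support.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B(x,r)$ for a closed ball. On $\mathbb R^n$, $\|\cdot\|_n^2=\|\cdot\|^2/n$, with inner product $\langle\cdot,\cdot\rangle_n$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The norm $\|\cdot\|_{L^p}$ refers to the sample or to $\mu$. The symbol $\mathbb E_\varepsilon$ integrates over the noise only. Constants $c,C$ are absolute unless they carry a subscript, and they may vary between occurrences.

## 3 The stopping rule and the hubs of the design

### 3.1 The $k$-NN matrices and the rule

Let $\mathcal N_k(x_i)$ index the $k$ sample points closest to $x_i$, including $x_i$ itself. Ties have probability zero. Put $(A_k)_{ij}=k^{-1}\mathbb I\{j\in\mathcal N_k(x_i)\}$, so that the estimator $f^k$ has fitted values $A_kY$. Define
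$$B^2(k)=\|(I_n-A_k)F^*\|_n^2,\qquad V(k)=\sigma^2/k,\qquad R_k=\|(I_n-A_k)Y\|_n^2 .$$
Since $\operatorname{tr}A_k=\|A_k\|_F^2=n/k$,
$$\mathbb E_\varepsilon R_k=\sigma^2+B^2(k)-V(k),\qquad \mathbb E_\varepsilon[2R_2]=\sigma^2+2B^2(2).\tag{1}$$
The rule of Averyanov and Celisse is
$$k^\tau=\max\{k\le n:R_k\le2R_2\}.$$
We compare it with the bias-variance trade-off
$$k^\circ=\max\{k\le n:B^2(j)\le V(j)/2\text{ for all }j\le k\}.$$

### 3.2 Related work

**Selection of $k$.** Li (1987) proves asymptotic optimality of generalized cross-validation when the norms $\|A_k\|_2$ are bounded. Azadkia (2019) obtains a remainder $\sqrt{\log n/n}$ for leave-one-out selection, with constants that depend on $\gamma_d$.

**Nearest neighbor variance estimators.** Statistics such as $2R_2$ are studied in fixed dimension by Liitiäinen et al. (2010) and Devroye et al. (2018). Their variance involves the second moment of the in-degree, or of the mass of a Voronoi cell. For the normalized Voronoi mass, Devroye et al. (2017) show that this moment has a limit as $n\to\infty$ which does not depend on the density and is bounded in $d$. Theorem 2 identifies the sample size needed for such bounded behavior.

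**Hubs.** Newman, Rinott and Tversky (1983) and Newman and Rinott (1985) found that the limits $n\to\infty$ and $d\to\infty$ do not commute for nearest neighbor counts. When $d\to\infty$ first, the normalized distances become a Gaussian array. The exponents in Theorem 2(c) can be guessed from that array. Radovanović et al. (2010) explain hubs as points unusually close to the mean, and our lower bounds use such points. We know of no earlier location of the transition between the two limits, and of no sharp upper bound valid for all $d$ and $\Sigma$.

**Exponential tilting.** Estimating the mass of a ball with a tilted measure is standard in lossy source coding (Dembo and Kontoyiannis, 2002). We borrow this device. The additional ingredient is the one-dimensional inequality of Lemma 7.

### 3.3 The hub index

Define the column sums of $A_k$ and their mean square:
$$w_j(k)=\sum_{i=1}^n(A_k)_{ij},\qquad H_k=\frac1n\sum_{j=1}^nw_j(k)^2 .$$
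The $w_j(k)$ average to one, and $1\le H_k\le n/k$. Let $\pi(i)$ index the point nearest to $x_i$ among the others, and let $D_j=\#\{i:\pi(i)=j\}$ be the in-degree. Then $w_j(2)=(1+D_j)/2$. For $f^*=0$,
$$2R_2=\frac1n\sum_jw_j(2)\varepsilon_j^2-\frac1n\sum_i\varepsilon_i\varepsilon_{\pi(i)},\qquad\text{so}\qquad\operatorname{Var}_\varepsilon(2R_2)\ge\frac{2\sigma^4H_2}{n}.\tag{2}$$

Some assumption on the design is necessary. If $x_1=0$ and $x_2,\dots,x_n$ are orthonormal, the first column of $I_n-A_2$ has squared norm $n/4$. For $f^*=0$, the threshold $2R_2$ then converges to the random number $(\sigma^2+\varepsilon_1^2)/2$.

## 4 Main theoretical results

**Theorem 1 (Upper bound for every Gaussian design).** *Under Assumption 1, for all $p\ge1$ and $1\le k\le n$,*
$$\|w_1(k)\|_{L^p}\le C_p\Big(\frac nk\Big)^{\frac{p-1}{p+2}}\log^{5/2}\frac{en}k.\tag{3}$$
*In particular,*
$$\mathbb EH_k\le C\sqrt{\frac nk}\,\log^5\frac{en}k,\qquad \mathbb E\max_jD_j+\mathbb E\|I_n-A_k\|_2^2\le Cn^{\sqrt3-1}\log^{5/2}n .$$

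*Sketch of proof.* The indicator of a ball of mass $u$ is dominated, up to logarithms, by $(uL)^\alpha$, where $L$ is a likelihood ratio that factorizes over the eigenvectors of $\Sigma$. For $\alpha=3/(p+2)$, each factor contributes at most one to the $L^p$ norm. The number of factors is then irrelevant. Appendix C gives the proof.

For the next two results, $d$ may depend on $n$, limits are taken as $n\to\infty$, and
$$\Lambda=d\,n^{-4/d}.$$

**Theorem 2 (Onset of hubs).** *Let $\Sigma=I_d$, and let $\bar H$ denote either $\mathbb EH_2$ or $(\mathbb E\sqrt{H_2})^2$.*

*(a) If $\Lambda$ is bounded, so is $\bar H$. If $\Lambda\to\infty$ and $d=o(\log n)$, then $\log\bar H\sim\Lambda/2$.*

*(b) If $d\ge\gamma\log n$ for a fixed $\gamma>0$, then $\bar H\ge n^{c_\gamma}$ for large $n$, with $c_\gamma>0$.*

*(c) If $d/\log n\to\infty$, then $\bar H=n^{1/2+o(1)}$, and $\|w_1(2)\|_{L^p}=n^{(p-1)/(p+2)+o(1)}$ for every $p\ge1$. Both $\mathbb E\max_jD_j$ and $\mathbb E\|I_n-A_2\|_2^2$ equal $n^{\sqrt3-1+o(1)}$.*

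Let $r_n(\Sigma)$ be the smallest $r\ge0$ such that, for all $f^*$ and $\sigma$,
$$\mathbb E\|f^{k^\tau}-f^*\|_n^2\le4\,\mathbb E\big[V(k^\circ)+B^2(2)\big]+\sigma^2r .$$

**Theorem 3 (Remainder of the discrepancy rule).** *Under Assumption 1,*
$$r_n(\Sigma)\le Cn^{-1/4}\log^{5/2}n .$$
*Moreover, $r_n(I_d)=O(n^{-1/2})$ if and only if $\Lambda$ is bounded, and*
$$r_n(I_d)=\begin{cases}n^{-1/2}\exp\{(\tfrac14+o(1))\Lambda\}&\text{if }\Lambda\to\infty\text{ and }d=o(\log n),\\[2pt] n^{-1/4+o(1)}&\text{if }d/\log n\to\infty.\end{cases}$$
*The lower bounds already hold for $f^*=0$.*

Three comments help to interpret these statements.

First, $\Lambda\le K$ means $n\ge(d/K)^{d/4}$. For fixed $\epsilon>0$, the quantity $\Lambda$ tends to zero if $d\le(4-\epsilon)\log n/\log\log n$. It exceeds a positive power of $\log n$ if $d\ge(4+\epsilon)\log n/\log\log n$. A sample of size exponential in $d$ is thus too small to suppress hubs.

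Second, the constants in Theorem 1 of Averyanov and Celisse must depend on $d$. For $f^*=0$, that theorem bounds the loss by $O(\sqrt{\log n/n})$ outside an event of probability $O(1/n)$. Since $\mathbb E\max_k\|A_k\varepsilon\|_n^4\le\sum_k3\sigma^4/k^2$, the risk would have the same order. This contradicts Theorem 3.

Third, the lower bounds do not come from a curse of dimensionality in the bias. For $f^*=0$, the choice $k=n$ has risk $\sigma^2/n$ in every dimension. The loss arises because the threshold (2) gives too much weight to the noise at the hubs.

Theorem 1 also limits where nearest neighbors can lie.

**Corollary 1 (Small sets).** *For every $\epsilon>0$, under Assumption 1, each Borel set with $\mu(S)\le n^{-1/3-\epsilon}$ satisfies $\mathbb P(x_{\pi(1)}\in S)\le C_\epsilon n^{-c_\epsilon}$, with $c_\epsilon>0$.*

*Proof.* By exchangeability, the probability equals $\mathbb E[D_1\mathbb I\{x_1\in S\}]$, which is at most $\|D_1\|_{L^p}\,\mu(S)^{1-1/p}$. Apply (3) with $p>1$ such that $p/(p+2)<1/3+\epsilon$. ∎

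## 5 Conclusion

For Gaussian covariates, the discrepancy rule has a dimension-free guarantee, and the exponent of its remainder is $1/4$. For isotropic covariates, the order $n^{-1/2}$ requires about $d^{d/4}$ observations.

We have not optimized the logarithms, and we have not determined the exact exponent when $d\asymp\log n$. The risk bounds concern the empirical norm only. It would be interesting to know whether $\mathbb EH_2\le Cn^{1-c}$ holds for all log-concave designs.

# Supplementary material

Appendix A collects known facts. Appendix B reduces in-degrees to a population quantity. Appendices C, D and E prove Theorems 1, 2 and 3.

## A Auxiliary lemmas

**Lemma 1 (Quadratic forms).** *Let $Q=\varepsilon^\top M\varepsilon+\langle m,\varepsilon\rangle$. Then $\operatorname{Var}Q\le2\sigma^4\|M\|_F^2+\sigma^2\|m\|^2$, and*
$$\mathbb E(Q-\mathbb EQ)^4\le81(\operatorname{Var}Q)^2,\qquad\mathbb E|Q-\mathbb EQ|\ge\tfrac19\sqrt{\operatorname{Var}Q}.$$
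*If $m=0$ and $M$ is positive semidefinite, then $\mathbb P(Q\le\mathbb EQ-t)\le\exp\{-t^2/(4\sigma^4\|M\|_F^2)\}$ for $t>0$.*

The displayed bounds follow from Gaussian hypercontractivity and Hölder's inequality. The tail bound is Lemma 1 of Laurent and Massart (2000).

**Lemma 2 (Unimodal densities).** *A unimodal density $g$ with mode $y^*$, mean $m$ and variance $v$ satisfies $g(y^*)\ge(12v)^{-1/2}$ and $|m-y^*|\le\sqrt{3v}$.*

The first bound holds because the uniform law minimizes the variance under a given bound on the density. The second is due to Johnson and Rogers (1951).

**Lemma 3 (Shells and caps).** *Let $\mu=\mathcal N(0,I_d)$, let $\omega$ be uniform on the unit sphere, and put $S_\beta=\{z:|\|z\|^2-(1-\beta)d|\le\sqrt d\}$. Suppose that $\beta,\rho\in(0,1)$ stay away from $1$ and that $d\beta^2,d\rho^2\to\infty$. Then*
$$\log\mu(S_\beta)\sim\tfrac d2\big(\beta+\log(1-\beta)\big),\qquad\log\mathbb P(\omega_1\ge\rho)\ge(1+o(1))\tfrac d2\log(1-\rho^2).$$

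*Proof.* By Stirling's formula, the $\chi^2_d$ density at $sd$ has order $d^{-1/2}s^{-1}e^{d(1-s+\log s)/2}$. The density of $\omega_1$ at $s$ has order $\sqrt d(1-s^2)^{(d-3)/2}$. Integrate the first over the shell and the second over $[\rho,\rho+d^{-1/2}]$. ∎

**Lemma 4 (Laplace transform of a ball).** *If $v$ is uniform in the unit ball of $\mathbb R^d$, then, uniformly in $y$ and $d$,*
$$\log\mathbb Ee^{\langle y,v\rangle}=\frac{\|y\|^2}{2(d+2)}-\frac{\|y\|^4}{4(d+2)^2(d+4)}+O\Big(\frac{\|y\|^6}{d^5}\Big).$$

*Proof.* The transform equals $\prod_m(1+\|y\|^2/j_m^2)$, where the $j_m$ are the positive zeros of the Bessel function of order $d/2$. Rayleigh's formulas (Watson, 1944, §15.51) give
$$\sum j_m^{-2}=\frac1{2(d+2)},\qquad\sum j_m^{-4}=\frac1{2(d+2)^2(d+4)},\qquad\sum j_m^{-6}\le d^{-5}.$$
Use $0\le\log(1+t)-t+t^2/2\le t^3/3$ for $t\ge0$. ∎

## B Main quantities

For $0<u\le1$, define
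$$U(x,z)=\mu\big(\mathcal B(x,\|x-z\|)\big),\qquad h_u(z)=\frac1u\,\mu\{x:U(x,z)\le u\}.$$
If $Z\sim\mu$, then $U(x,Z)$ is uniform on $[0,1]$. Hence $\int h_u\,d\mu=1$. We also have
$$h_u\le\min(1/u,\,5^d).\tag{4}$$
The second bound is Stone's argument. Cover $\mathbb R^d$ by at most $5^d$ cones with apex $z$ and angular diameter at most $\pi/3$. If $x,x'$ lie in one cone and $\|x'-z\|\le\|x-z\|$, then $x'\in\mathcal B(x,\|x-z\|)$. Each cone therefore meets $\{x:U(x,z)\le u\}$ in a set of mass at most $u$.

**Lemma 5 (Upper transfer).** *Put $u_m=\min(1,2^mk/n)$. For $p\ge1$,*
$$\|w_1(k)\|_{L^p}\le C_p\sum_{m\ge0}4^{-m}\|h_{u_m}\|_{L^p}.$$

*Proof.* Let $q=\lceil p\rceil$. We may assume $n\ge2(q+1)$, since $\|h_u\|_{L^p}\ge1$. Put $u_{-1}=0$ and $U_i=U(x_i,x_1)$. Let $T_m$ count the $i\ge2$ with $U_i\le u_m$. Let $T_m'$ count the $i\ge2$ with $u_{m-1}<U_i\le u_m$ and $1\in\mathcal N_k(x_i)$. Then $kw_1(k)=1+\sum_mT'_m$.

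Expand $(T'_m)^q$ as a sum over tuples $(i_1,\dots,i_q)$, and condition on $x_1,x_{i_1},\dots,x_{i_q}$. A tuple contributes only if the ball $\mathcal B(x_{i_1},\|x_{i_1}-x_1\|)$ has mass above $u_{m-1}$ and contains fewer than $k$ of the remaining points. There are at least $n/2$ remaining points. For $m\ge3$ and $u_{m-1}<1$, the binomial count has mean at least $2^{m-2}k$, so this event has probability at most $\exp(-2^{m-5})$. If $u_{m-1}=1$, then $T'_m=0$.

Given $x_1$, the variable $T_m$ is binomial with mean at most $2^mk\,h_{u_m}(x_1)$. Consequently,
$$\mathbb E[(T'_m)^q\mid x_1]^{1/q}\le C_q8^{-m}\,\mathbb E[T_m^q\mid x_1]^{1/q}\le C_q8^{-m}\big(1+2^mk\,h_{u_m}(x_1)\big).$$
The same bound holds for the conditional $L^p$ norm. Integrate over $x_1$ and sum over $m$. ∎

**Lemma 6 (Lower transfer).** *Suppose that $h_{1/n}\ge\eta$ on a set $S$. Then $\|D_1\|_{L^p}\ge c\eta\,\mu(S)^{1/p}$ for $p\ge1$. If also $n\mu(S)\ge1$, then*
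$$\mathbb E\sqrt{H_2}\ge c\eta\sqrt{\mu(S)},\qquad\mathbb E\max_jD_j\ge c\eta .$$

*Proof.* Given $x_1,x_2$ with $U(x_2,x_1)\le1/n$, the event $\pi(2)=1$ has probability at least $(1-1/n)^{n-2}\ge1/e$. Thus $\mathbb E[D_1\mid x_1]\ge c\eta$ on $\{x_1\in S\}$, which gives the first claim.

Let $N_S$ be the number of sample points in $S$. Under the same conditioning, Markov's inequality gives $N_S\le2+6n\mu(S)\le8n\mu(S)$ with probability at least $5/6$. This event and $\pi(2)=1$ therefore occur together with probability at least $1/5$. For $p\in\{2,\infty\}$, Hölder's inequality gives
$$\|(D_j)_j\|_{\ell^p}\ge N_S^{1/p-1}\sum_{j:\,x_j\in S}D_j$$
whenever $N_S\ge1$. Hence
$$\mathbb E\|(D_j)_j\|_{\ell^p}\ge\frac{n(n-1)}5\cdot\frac{\eta\mu(S)}n\cdot\big(8n\mu(S)\big)^{1/p-1}\ge c\eta\big(n\mu(S)\big)^{1/p}.$$
Finally, $H_2\ge\sum_jD_j^2/(4n)$. ∎

## C Proof of Theorem 1

### C.1 A one-dimensional inequality

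For $0\le a<1$, put
$$L_a(\xi,\zeta)=(1-a)^{-1/2}\exp\Big\{\frac a2\xi^2-\frac a{2(1-a)}(\xi-\zeta)^2\Big\}.$$

**Lemma 7.** *Let $p\ge1$ and $\alpha=3/(p+2)$. For independent standard normal variables $\xi,\zeta$ and every $a\in[0,1)$,*
$$\mathbb E_\zeta\big[(\mathbb E_\xi L_a(\xi,\zeta)^\alpha)^p\big]\le1 .$$

*Proof.* Set $v=1-\alpha a$ and $b=av$. Gaussian integration gives
$$\mathbb E_\xi L_a^\alpha=(1-a)^{(1-\alpha)/2}(1-b)^{-1/2}\exp\Big\{-\frac{\alpha b\,\zeta^2}{2(1-b)}\Big\}.$$
A second integration shows that the quantity to be bounded is $e^{-G(a)/2}$, where
$$G(a)=-m\log(1-a)+(p-1)\log(1-b)+\log(1+qb),$$
with $m=p(1-\alpha)\ge0$ and $q=p\alpha-1$. We have $p-1-q=m$. Our choice of $\alpha$ also gives $q=2-2\alpha$ and $pq=2m$. Therefore
$$G'(a)=m\Big[\frac1{1-a}-\frac{(1-2\alpha a)(1+2b)}{(1-b)(1+qb)}\Big].$$
Using $(1-a)(1-2\alpha a)=1+(1-2\alpha)a-2b$, this becomes
$$G'(a)=\frac{ma^2\big[(2+2\alpha)v^2-(1-2\alpha)(\alpha+2v)\big]}{(1-a)(1-b)(1+qb)}.$$
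The bracket is nonnegative when $\alpha\ge1/2$. When $\alpha<1/2$, we have $v\ge1-\alpha\ge1/2$, and so
$$(2+2\alpha)v^2\ge2(1-\alpha^2)v\ge2(1-2\alpha)(1+\alpha)v\ge(1-2\alpha)(\alpha+2v).$$
Thus $G(a)\ge G(0)=0$. ∎

### C.2 Domination of balls by tilted measures

Let $\lambda_i$ be the eigenvalues of $\Sigma$. In an eigenbasis, write $x=(\sqrt{\lambda_i}\xi_i)_i$ and $z=(\sqrt{\lambda_i}\zeta_i)_i$. For $\theta\in\mathbb R$, put $t=e^\theta$, $a_i=t\lambda_i/(1+t\lambda_i)$ and
$$\psi_x(\theta)=-\log\int e^{-t\|x-z\|^2/2}\mu(dz)=\frac12\sum_i\big[a_i\xi_i^2-\log(1-a_i)\big].$$
The tilted measure has $\mu$-density
$$\mathcal L_\theta(x,z)=\exp\{\psi_x(\theta)-t\|x-z\|^2/2\}=\prod_iL_{a_i}(\xi_i,\zeta_i).\tag{5}$$

**Lemma 8.** *There is an absolute $u_0>0$ with the following property. For $u\le u_0$ and $\ell=\log(e/u)$, there are a set $\Theta$ of at most $C\ell^2$ real numbers and a set $E$ with $\mu(E)\le u$ such that*
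$$x\notin E\ \text{ and }\ U(x,z)\le u\quad\Longrightarrow\quad\max_{\theta\in\Theta}\mathcal L_\theta(x,z)\ge\frac c{u\sqrt\ell}.$$

*Proof.* Fix $x$ and let $W=\|x-Z\|^2/2$ with $Z\sim\mu$. Put $K_x=\psi_x-\psi_x'$, where derivatives are taken in $\theta$. Under the tilted measure, $tW$ has mean $\psi_x'$ and variance $K_x'$. Since $a_i'=a_i(1-a_i)$,
$$K_x=\frac12\sum_i\big[a_i^2\xi_i^2-a_i-\log(1-a_i)\big],\qquad K_x'=\sum_i\Big[a_i^2(1-a_i)\xi_i^2+\frac{a_i^2}2\Big]\le2K_x .\tag{6}$$

**Choice of the tilt.** The distribution function $F$ of $W$ is log-concave. Indeed, the set $\{(z,s):\|x-z\|^2/2\le s\}$ is convex, and marginals of log-concave functions are log-concave (Prékopa, 1973). Let $s$ solve $F(s)=u$, and choose $t=e^{\theta_x}=F'(s)/F(s)$.

The function $g(y)=e^{\psi_x(\theta_x)-y}F(y/t)$ is the density of the sum of $tW$, under the tilted measure, and an independent standard exponential variable. It is at most one, it is log-concave, and its mode is $ts$. Put $y_x=\psi_x(\theta_x)-ts$, so that $g(ts)=ue^{y_x}$. Lemma 2 gives, at $\theta=\theta_x$,
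$$\frac1{\sqrt{12(1+K_x')}}\le ue^{y_x}\le1,\qquad|K_x-y_x|=|ts-\psi_x'|\le1+\sqrt{3(1+K_x')}.$$
By (6), $|K_x-\log(1/u)|\le C\sqrt{1+K_x}$. If $u_0$ is small enough, it follows that
$$1\le K_x(\theta_x)\le2\ell,\qquad\frac c{u\sqrt\ell}\le e^{y_x}\le\frac1u.\tag{7}$$

**Range of the tilt.** Define $\theta_0$ by $\sum_ia_i(\theta_0)^2=1/2$. For $\theta\ge\theta_0$, (6) gives $K_x'\ge1/4$. Hence $\theta_x\le\theta_0+8\ell$.

Since $a_i(\theta_0)\le2^{-1/2}$, we have $\sum_i(e^{\theta_0}\lambda_i)^2\le6$, and so $\sum_ia_i(\theta)^2\le6e^{2(\theta-\theta_0)}$. By (6), $\int K_x'(\theta)\mu(dx)\le9e^{2(\theta-\theta_0)}$. As $K_x(-\infty)=0$,
$$\int K_x(\theta_0-\ell)\,\mu(dx)\le\tfrac92e^{-2\ell}\le u .$$
The set $E=\{x:K_x(\theta_0-\ell)\ge1\}$ thus has mass at most $u$. Outside $E$, (7) implies $\theta_x\ge\theta_0-\ell$.

**Discretization.** Let $\Theta=\{\theta_0-\ell+j/\ell:0\le j\le9\ell^2\}$. For $x\notin E$, choose $\theta\in\Theta\cap[\theta_x-1/\ell,\theta_x]$. The function $t\mapsto\psi_x(\log t)-ts$ is concave and vanishes at zero. Since $y_x\le\ell$,
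$$\psi_x(\theta)-e^\theta s\ge e^{\theta-\theta_x}y_x\ge y_x-1 .$$
The condition $U(x,z)\le u$ means $\|x-z\|^2/2\le s$. Now (5) and (7) give the claim. ∎

### C.3 End of the proof

Let $\alpha=3/(p+2)$. For $u\le u_0$, Lemma 8 gives
$$h_u(z)\le1+Cu^{\alpha-1}\ell^{\alpha/2}\sum_{\theta\in\Theta}\int\mathcal L_\theta(x,z)^\alpha\,\mu(dx).$$
By (5) and Lemma 7, each integral has $L^p(\mu)$ norm at most one as a function of $z$. Therefore
$$\|h_u\|_{L^p}\le Cu^{-\frac{p-1}{p+2}}\log^{5/2}(e/u).$$
For $u>u_0$, the same bound follows from (4). Lemma 5 now yields (3). The bound on $\mathbb EH_k=\mathbb Ew_1(k)^2$ is the case $p=2$.

The rows of $A_k$ are probability vectors, so Jensen's inequality gives $\|A_k\|_2^2\le\max_jw_j(k)$. Also, $\mathbb E\max_jw_j(k)\le n^{1/p}\|w_1(k)\|_{L^p}$. Take $p=1+\sqrt3$, for which $\frac1p+\frac{p-1}{p+2}=\sqrt3-1$. ∎

## D Proof of Theorem 2

In this appendix, $\mu=\mathcal N(0,I_d)$, with density $\varphi$.

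### D.1 Dimension below $\log n$

**Lemma 9.** *Put $\delta=u^{2/d}$.*

*(i) For every $\epsilon\in(0,1)$, there are $\delta_\epsilon,C_\epsilon>0$ such that $\|h_u\|_{L^2}^2\le C_\epsilon\exp\{(\frac12+C\epsilon)\delta^2d\}$ whenever $\delta\le\delta_\epsilon$.*

*(ii) If $\delta\to0$ and $\delta^2d\to\infty$, then $\log h_u\ge(\frac34-o(1))\delta^2d$ uniformly on $S_{2\delta}$.*

*Proof.* By (4), we may take $d$ large in terms of $\epsilon$. The region $\|z\|^2>16d$ has mass at most $25^{-d}$. By (4), it contributes at most one to $\|h_u\|^2_{L^2}$. Fix $z$ with $\|z\|^2\le16d$, and put $\Delta=d-\|z\|^2$.

**A polar representation.** For a unit vector $\omega$, write $x=z+r\omega$, $\kappa=r^2/d$ and $U=U(x,z)$. The balls $\mathcal B(z+r\omega,r)$ are nested, so $U$ increases with $r$. If $\kappa\le1$, every point $y$ of this ball satisfies $\|y\|^2=\|z\|^2+O(\sqrt\kappa\,d)$. Stirling's formula for the volume of a ball then gives
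$$\kappa=U^{2/d}\exp\Big\{-\frac\Delta d+O\Big(\sqrt\kappa+\frac{\log2d}d\Big)\Big\}.\tag{8}$$
At $\kappa=1$, this shows that $U^{2/d}\ge c$. For small $\delta$, the condition $U\le u$ therefore forces $\kappa\le1$, and then $\kappa\le C\delta$. Differentiating $U=r^d\int_{\mathcal B(\omega,1)}\varphi(z+rv)\,dv$ in this range gives
$$\frac{\partial\log U}{\partial\log r}=d\,\big(1+O(\sqrt\delta)\big).$$

Let $v$ be uniform in the unit ball, and put $J=\mathbb Ee^{-r\langle x,v\rangle-r^2\|v\|^2/2}$. Then $U=\operatorname{vol}(\mathcal B(0,r))\,\varphi(x)\,J$. Integrate $\varphi(x)$ over $\{U\le u\}$ in polar coordinates about $z$, and change the radial variable to $U$. The result is
$$h_u(z)=\big(1+O(\sqrt\delta)\big)\,\mathbb E[1/J].\tag{9}$$
In this expectation, $\omega$ is uniform on the sphere, $U$ is independent and uniform on $(0,u)$, and $r$ is determined by $(\omega,U)$.

**Expansion of $J$.** Let $\Psi=\mathbb Ee^{-r\langle x,v\rangle}$. Clearly $J\ge e^{-r^2/2}\Psi$. The conditional mean of $e^{-r\langle x,v\rangle}$ given $\|v\|$ increases with $\|v\|$. Chebyshev's association inequality and the bound $1-\|v\|^2\le-2\log\|v\|$ therefore give
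$$J\le e^{-r^2/2}\,\Psi\;\mathbb E\|v\|^{-r^2}=\frac{e^{-r^2/2}\Psi}{1-\kappa}.$$
Apply Lemma 4, and use $\|x\|^2=d-\Delta+\kappa d+2r\langle z,\omega\rangle$. We obtain
$$-\log J=\frac{\kappa\Delta}2-\frac{\kappa^2d}2+\frac{\kappa^2\|x\|^4}{4d}-\kappa r\langle z,\omega\rangle+O(1+\delta^3d).\tag{10}$$
In particular, $1/J\le Ce^{C\delta d}$.

**Proof of (i).** The set $\{|\Delta|>\epsilon d\}$ has mass at most $2e^{-\epsilon^2d/8}$. It therefore contributes $O(1)$ to $\|h_u\|^2_{L^2}$ when $\delta_\epsilon$ is small. Likewise, the event $U<ue^{-\epsilon d}$ contributes $O(1)$ to (9).

In the remaining case, (8) gives $\kappa=\delta(1+O(\epsilon))$, and $\|x\|^2=d(1+O(\epsilon))$. Moreover, $|\kappa r\langle z,\omega\rangle|\le C\delta^{3/2}d\,|\omega_1|$, where $\omega_1$ is the coordinate of $\omega$ along $z$. Since $\mathbb Ee^{t|\omega_1|}\le2e^{t^2/(2d)}$, equations (9) and (10) yield
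$$h_u(z)\le C+C\exp\Big\{\frac{\delta\Delta}2-\frac{\delta^2d}4+C\epsilon\big(\delta|\Delta|+\delta^2d\big)\Big\}.$$
Square and integrate, using $\int e^{t\Delta}d\mu=e^{td}(1+2t)^{-d/2}=\exp\{t^2d(1+O(|t|))\}$ for small $|t|$.

**Proof of (ii).** On $S_{2\delta}$, we have $\Delta\sim2\delta d$. Restrict (9) to the event $\{U\ge u/2,\ \langle z,\omega\rangle\le0\}$, which has probability $1/4$. There $\kappa\sim\delta$ and $\|x\|^2\sim d$. Thus (10) is at least $(1-\frac12+\frac14-o(1))\delta^2d$. ∎

*Proof of Theorem 2(a).* Boundedness of $\Lambda$ implies $d=o(\log n)$, so this relation holds in both cases. For $1/n\le u\le n^{-1/4}$, we have $u^{2/d}\to0$ uniformly, and
$$du^{4/d}\le\Lambda+4u^{4/d}\log(nu).$$
For $u\ge n^{-1/4}$, we have $\|h_u\|^2_{L^2}\le1/u\le\sqrt{nu}$. Lemma 9(i) thus gives, for large $n$ and all $u\ge1/n$,
$$\|h_u\|_{L^2}^2\le C_\epsilon e^{(1/2+C\epsilon)\Lambda}\sqrt{nu}.$$
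By Lemma 5,
$$\mathbb EH_k\le C_\epsilon e^{(1/2+C\epsilon)\Lambda}\sqrt k\qquad(1\le k\le n).\tag{11}$$
This proves the upper bounds.

Suppose that $\Lambda\to\infty$, and take $u=1/n$, so that $\delta^2d=\Lambda$. Lemma 3 gives $\mu(S_{2\delta})=e^{-(1+o(1))\Lambda}\ge1/n$. Lemmas 6 and 9(ii) then give $(\mathbb E\sqrt{H_2})^2\ge e^{(1/2-o(1))\Lambda}$. ∎

### D.2 Dimension of order $\log n$ or more

*Proof of Theorem 2(b) and (c).* Let $d\ge\gamma\log n$, and define $a\in(0,1)$ by
$$\tfrac d2\big(a^2-a-\log(1-a)\big)=\log n .$$
Then $a$ stays away from $1$ and $da^2\asymp\log n$, with constants depending on $\gamma$. Put $r^2=d(1-a)(2-a)$ and $t=a/(1-a)$. For $\|x\|^2\ge d$, Markov's inequality gives
$$\mu(\mathcal B(x,r))\le\exp\{tr^2/2-\psi_x(\log t)\}\le1/n .$$

Let $z\in S_\beta$ and $d\le\|x\|^2\le d+\sqrt d$. The set of such $x$ has mass at least $c$, and the direction of $x$ is uniform and independent of its norm. We have $\|x-z\|\le r$ as soon as the cosine of the angle between $x$ and $z$ exceeds $\rho+O(d^{-1/2})$, where
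$$\rho=\frac{3a-a^2-\beta}{2\sqrt{1-\beta}}.$$
For each choice of $\beta$ below, Lemma 3 applies and gives
$$\inf_{S_\beta}\log h_{1/n}\ge\log n+\tfrac d2\log(1-\rho^2)-o(\log n).\tag{12}$$

For (b), take $\beta=a(1-a)$, so that $1-\rho^2=(1-a)/(1-\beta)$. Put $\mathcal I=-\frac d2(\beta+\log(1-\beta))$. Then $\log n+\frac d2\log(1-\rho^2)=\mathcal I$, and both $\mathcal I$ and $\log n-\mathcal I$ are at least $c_\gamma\log n$. Hence $\mu(S_\beta)=e^{-\mathcal I}n^{o(1)}\ge1/n$, and $h_{1/n}\ge e^{\mathcal I}n^{-o(1)}$ on $S_\beta$. Lemma 6 gives $\bar H\ge e^{\mathcal I}n^{-o(1)}$.

For (c), we have $a\to0$ and $da^2\sim\frac43\log n$. Take $\beta=ya$ with $y\in(0,3)$ fixed. Lemma 3 and (12) give
$$\mu(S_\beta)=n^{-y^2/3+o(1)},\qquad\inf_{S_\beta}h_{1/n}\ge n^{1-(3-y)^2/6-o(1)}.$$
We apply Lemma 6 with three choices of $y$.

- The choice $y=3p/(p+2)$ gives $\|D_1\|_{L^p}\ge n^{(p-1)/(p+2)-o(1)}$.
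- The choice $y=3/2$ gives $(\mathbb E\sqrt{H_2})^2\ge n^{1/2-o(1)}$.
- Letting $y\uparrow\sqrt3$ gives $\mathbb E\max_jD_j\ge n^{\sqrt3-1-o(1)}$.

Column $j$ of $I_n-A_2$ has squared norm $(1+D_j)/4$, which gives the lower bound on the spectral norm. Theorem 1 supplies the matching upper bounds. ∎

## E Proof of Theorem 3

Put
$$\mathcal E_k=\|f^k-f^*\|_n^2,\qquad H_*=\max_k\frac{H_k}k\ge1,\qquad s=\sigma^2\sqrt{H_*/n}.$$
The entries of $A_kA_k^\top$ lie in $[0,1/k]$ and sum to $nH_k$. Hence
$$\|A_k^\top A_k\|_F^2=\|A_kA_k^\top\|_F^2\le nH_k/k.\tag{13}$$
Let $Z_k=\langle\varepsilon,A_k\varepsilon\rangle_n-V(k)$ and $Z_*=\max_k|Z_k|$. Lemma 1 gives $\mathbb E_\varepsilon Z_k^4\le C\sigma^8/(nk)^2$. Summing over $k$ yields $\mathbb E_\varepsilon Z_*\le C\sigma^2/\sqrt n$. Expanding $R_k$ gives the identity
$$\mathcal E_k=R_k-\sigma^2+2V(k)+2Z_k-Z_1-2\langle\varepsilon,(I_n-A_k)F^*\rangle_n.\tag{14}$$

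### E.1 Upper bound

We first condition on the design.

**Linear term.** Write $\langle\varepsilon,(I_n-A_k)F^*\rangle_n=\sigma B(k)G_k/\sqrt n$, where $G_k$ is standard normal, or zero if $B(k)=0$. Let
$$\Gamma=\max_k\max\big\{k^{-1/4}|G_k|,\ k^{1/4}\|A_k\varepsilon\|_n/\sigma\big\}.$$
Then $\mathbb E_\varepsilon\Gamma^8\le C\sum_kk^{-2}\le C$. Since $B(k)\le\sqrt{\mathcal E_k}+\|A_k\varepsilon\|_n$,
$$2|\langle\varepsilon,(I_n-A_k)F^*\rangle_n|\le\tfrac12\mathcal E_k+4\sigma^2\Gamma^2/\sqrt n .$$
Insert this in (14) at $k=k^\tau$. Using $R_{k^\tau}\le2R_2$ and (1), we get
$$\mathbb E_\varepsilon\mathcal E_{k^\tau}\le4B^2(2)+4\,\mathbb E_\varepsilon V(k^\tau)+C\sigma^2/\sqrt n.\tag{15}$$

**Variance term.** By (13), the matrix $M_k=(I_n-A_k)^\top(I_n-A_k)$ satisfies $\|M_k\|_2\le\|M_k\|_F\le4\sqrt{nH_*}$. Also, $\|M_kF^*\|^2\le\|M_k\|_2\,nB^2(k)$. Lemma 1 therefore gives
$$\operatorname{Var}_\varepsilon R_k\le32s^2+16sB^2(k).$$
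For $k\le k^\circ$, (1) gives $\mathbb E_\varepsilon[2R_2-R_k]\ge g_k$, where $g_k=2B^2(2)+V(k)/2$. The variance of $2R_2-R_k$ is at most $C(s^2+sg_k)$. By the fourth moment bound in Lemma 1,
$$\mathbb P_\varepsilon(k^\tau<k)\le\mathbb P_\varepsilon(R_k>2R_2)\le C\min(1,s^2/g_k^2)\le C\min(1,s^2k^2/\sigma^4).$$
It follows that
$$\mathbb E_\varepsilon V(k^\tau)\le V(k^\circ)+\sum_{k=2}^{k^\circ}\frac{\sigma^2}{k(k-1)}\,\mathbb P_\varepsilon(k^\tau<k)\le V(k^\circ)+Cs .$$
Together with (15), this proves
$$r_n(\Sigma)\le C\sqrt{\mathbb EH_*/n}.\tag{16}$$

**Averaging over the design.** The quantity $k^2H_k$ is nondecreasing in $k$, and $H_k/k\le1$ for $k\ge\sqrt n$. Therefore
$$H_*\le1+8\sum_{j:\,2^j\le n}2^{-j}H_{2^j}.$$
Theorem 1 gives $\mathbb EH_*\le C\sqrt n\log^5n$ for every $\Sigma$. If $\Sigma=I_d$ and $d=o(\log n)$, then (11) gives $\mathbb EH_*\le C_\epsilon e^{(1/2+C\epsilon)\Lambda}$. All the upper bounds of Theorem 3 now follow from (16).

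### E.2 Lower bound

Let $f^*=0$, so that $B(k)=0$ for all $k$ and $k^\circ=n$. Since $\mathcal E_{k^\tau}\ge0$, identity (14) gives
$$2V(k^\tau)\ge(\sigma^2-2R_2)_+-3Z_* .$$
The variable $\sigma^2-2R_2$ is centered. By (2) and Lemma 1,
$$\mathbb E_\varepsilon V(k^\tau)\ge\frac{\sigma^2}{\sqrt n}\big(c\sqrt{H_2}-C\big).\tag{17}$$

It remains to pass from $V(k^\tau)$ to the loss. For every outcome,
$$\mathcal E_{k^\tau}\ge\frac{V(k^\tau)}2-\frac{\sigma^2}{\sqrt n}-\sum_{k\le\sqrt n}V(k)\,\mathbb I\{\mathcal E_k<V(k)/2\}.$$
Here $\mathcal E_k=\|A_k\varepsilon\|_n^2$ has conditional mean $V(k)$. Lemma 1 and (13) give
$$\mathbb P_\varepsilon\big(\mathcal E_k<V(k)/2\big)\le\exp\Big\{-\frac n{16kH_k}\Big\}\le C\Big(\frac{kH_k}n\Big)^9 .$$
Jensen's inequality with the weights $w_j(k)/n$ gives $H_k^9\le n^{-1}\sum_jw_j(k)^{10}$. Theorem 1 with $p=10$ therefore yields
$$\mathbb E(kH_k/n)^9\le C(k/n)^{3/2}\log^{25}n .$$
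The sum over $k\le\sqrt n$ thus has expectation at most $C\sigma^2n^{-3/4}\log^{25}n\le C\sigma^2/\sqrt n$. Combining this with (17) and $V(k^\circ)=\sigma^2/n$, we obtain, for every $\Sigma$,
$$r_n(\Sigma)\ge\frac{c\,\mathbb E\sqrt{H_2}-C}{\sqrt n}.\tag{18}$$

Parts (a) and (c) of Theorem 2 turn (18) into the two stated lower bounds. Finally, suppose that $\Lambda$ is unbounded. Along some subsequence, $\Lambda\to\infty$ and either $d=o(\log n)$ or $d\ge\gamma\log n$ for some $\gamma>0$. By part (a) or (b) of Theorem 2 and by (18), $\sqrt n\,r_n(I_d)\to\infty$ along this subsequence. ∎
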